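\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dW}{d_{W_2}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\KL}{KL}
\let\hat\widehat

\title{Wasserstein Projection Pursuit Recovers Non-Gaussian Signals\\ at the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a $k$-dimensional non-Gaussian subspace from $n$ subgaussian observations in $\R^p$, using the 2-Wasserstein distance from the standard Gaussian as a projection index. Mukherjee, Mukherjee and Ghoshdastidar bounded the noise component of each direction found by sequential maximisation by $2/\mathrm{SNR}$, a population quantity which does not decrease with $n$ and can exceed one. For the same model and procedure, with $k$ fixed, we prove the bound $O(\sqrt{p/n})$ and recover $k$ exactly, whatever the value of $\mathrm{SNR}$. A second estimator, built from the same index, has Frobenius error $O(\sqrt{kp/n})$ uniformly in $k$, once $n$ exceeds a constant multiple of $p$. We prove matching minimax lower bounds. For bounded $k$ and Gaussian noise, the second estimator also has the optimal dependence on the signal strength, up to one logarithm. We assume no densities, and the noise need not be exactly Gaussian.
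\end{abstract}

\section{Introduction}
The informative part of a high-dimensional data set is often confined to a few linear features. When these have the same variance as the remaining ones, Principal Component Analysis cannot find them. Projection pursuit \cite{FT74,Hub85} instead scores each direction by how far the projected data are from Gaussian, and keeps the directions with high scores. The statistical question is how close these directions are to the true signal space.

Consider the simplest case, in which an isotropic vector $X\in\R^p$ is non-Gaussian along one unknown direction $u_*$ and consists of independent Gaussian noise in the others. Given a sample $X_1,\dots,X_n$, let $\hat u$ be the unit vector for which $\frac1n\sum_i\delta_{\hat u^\top X_i}$ is farthest from $N(0,1)$ in the 2-Wasserstein distance. There are $p-1$ unknown parameters, so one hopes for an error of order $\sqrt{p/n}$. Two things stand in the way. Even on the line, an empirical measure can be at Wasserstein distance $n^{-1/4}$ from its population counterpart. Moreover, a uniform bound on the error of an objective with a quadratic peak locates the maximiser only to within the square root of that bound.

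For purely Gaussian data, the attainable projections have been studied in \cite{DF84,BKN18,MZ22}. In particular, \cite{MZ22} show that the attainable limit laws reach Wasserstein distance $\sqrt\gamma$ from $N(0,1)$ when $p/n\to\gamma$. The work closest to ours is that of Mukherjee, Mukherjee and Ghoshdastidar \cite{MMG23}, whose model and sequential procedure we use. For small $p/n$, they show that each of the first $k$ directions has a component of norm at most $2/\mathrm{SNR}$ in the noise space, and that $k$ can be estimated if $k+1<\mathrm{SNR}^2/4$. Their signal-to-noise ratio is finite unless all signal directions are equally non-Gaussian, so this bound does not give consistency in general.

Sharper bounds on empirical Wasserstein distances do not close the gap. Bartl and Mendelson \cite{BM22} prove that all empirical marginals are within $O((p/n)^{1/4})$ of the true ones, and that this cannot be improved in general (for the 1-Wasserstein distance they obtain $\sqrt{p/n}$ \cite{BM26}). Inserted in the argument of \cite{MMG23}, this gives the rate $(p/n)^{1/8}$ for the first direction. The same index has recently been used for Independent Component Analysis (ICA). There, \cite{LAH26} obtain a rate $n^{-1/4}$, up to logarithms, for the objective, and consistency for its maximiser. In fixed dimension, \cite{JBB26} prove asymptotic normality of a local maximiser for sources with smooth densities.

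Other methods have guarantees under other assumptions. For ICA with kurtoses bounded away from the Gaussian value, \cite{AY23} establish the optimal rate $\sqrt{p/n}$. Methods for non-Gaussian component analysis \cite{BKS06,DJSS10,TV18,GS19} allow dependent signal coordinates, but take the noise to be exactly Gaussian.

\textbf{Our contributions.} We first show that the difference between the empirical and population squared indices is $O(\sqrt{p/n})$-\emph{Lipschitz} on the sphere, for every isotropic subgaussian law. This removes both obstacles above. We deduce that the procedure of \cite{MMG23} has error $O(\sqrt{p/n})$ and identifies $k$, with no condition on $\mathrm{SNR}$. The constant in this bound grows with $k$. We therefore introduce a second estimator, based on a smallest quadratic form lying above the squared index, whose error is $O(\sqrt{kp/n})$ with a constant free of $k$. Finally, we prove that no estimator can improve these rates. All bounds are non-asymptotic and track the strength of the signal.

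\section{Set-up}
For a law $\mu$ on $\R^p$, let $v\sharp\mu$ be the law of $v^\top X$ when $X\sim\mu$. We write $\Phi$ for both the standard Gaussian law and its distribution function, and $\varphi$ for its density. For laws on the line, $\dW(\mu,\nu)^2$ is the minimum of $\E(Y-Z)^2$ over couplings of $Y\sim\mu$ and $Z\sim\nu$. The monotone coupling attains it. The orthogonal projection onto a subspace $V$ is $\Pi_V$.

We observe i.i.d.\ vectors $X_1,\dots,X_n$ with law $\Psi$ and empirical measure $\Psi_n$.

\begin{assumption}\label{ass}
The vector $X\sim\Psi$ satisfies the following.
\begin{enumerate}
\item $\E X=0$, $\E XX^\top=I_p$, and $\E\exp((v^\top X)^2/\sigma^2)\le2$ for all unit vectors $v$.\footnote{In \cite{MMG23} a subgaussian tail is required of $\norm X$, which implies our condition up to a constant factor in $\sigma$.}
\item There are a subspace $U$ of dimension $1\le k<p$, with $W=U^\perp$, and numbers $\kappa_1,\kappa_2$ such that
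\[
\inf_{u\in U,\,\norm u=1}\dW(u\sharp\Psi,\Phi)\ge\kappa_1>\kappa_2\ge\sup_{w\in W,\,\norm w=1}\dW(w\sharp\Psi,\Phi).
\]
\item $\Pi_UX$ and $\Pi_WX$ are independent.
\end{enumerate}
\end{assumption}

\begin{definition}
The population and empirical squared indices are
\[
f(v)=\dW(v\sharp\Psi,\Phi)^2,\qquad f_n(v)=\dW(v\sharp\Psi_n,\Phi)^2 .
\]
The \emph{sequential procedure} takes $\hat v_j$ to be any maximiser of $f_n$ among the unit vectors orthogonal to $\hat v_1,\dots,\hat v_{j-1}$.
\end{definition}

In this notation $\mathrm{SNR}^2=(\max f-\max_Wf)/(\max f-\min_Uf)$, where all extrema are over unit vectors. It can be small in very simple models.

\begin{example}\label{ex}
Let $X$ have independent coordinates, of which the first two are uniform signs and the rest are standard Gaussian. Assumption~\ref{ass} holds with $k=2$, $\kappa_2=0$ and absolute constants $\sigma,\kappa_1$. Here $f(e_1)\approx0.40$ and $f((e_1+e_2)/\sqrt2)\approx0.20$. Hence $2/\mathrm{SNR}>1$, and the bound $\norm{\Pi_W\hat v_j}\le2/\mathrm{SNR}$ carries no information at any sample size.
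\end{example}

Throughout, $C$ and $c$ are positive constants which depend only on $\sigma$ and may change from line to line. Fix $t\ge1$. \emph{With high probability} means with probability at least $1-Ce^{-t}$. We put
\[
\eps=\sqrt{\frac{p+t}{n}},\qquad L=\log\Big(e+\frac1\eps\Big),\qquad g=\kappa_1-\kappa_2,\qquad \tau=\frac{\kappa_1^2+\kappa_2^2}{2},
\]
and express our rates through
\[
r=\frac{\eps}{g}\,\min\Big\{\frac1{\kappa_1},\,L\Big\}.
\]
Note that $\sigma\ge1$, $g\le\kappa_1\le\sqrt2$ and $\eps\le2r$. The condition $r\le c$ holds once $n\ge C(p+t)g^{-2}\log^2(e/g)$.

\section{Main results}
Our starting point is a uniform law for the index, which uses only item 1 of Assumption~\ref{ass}.

\begin{proposition}\label{prop:unif}
Let $\eps\le c$. With high probability, for all unit vectors $v,v'$:
\begin{enumerate}
\item[(a)] $|f_n(v)-f(v)|\le C\eps$ and $|(f_n-f)(v)-(f_n-f)(v')|\le C\eps\norm{v-v'}$;
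\item[(b)] $|\dW(v\sharp\Psi_n,\Phi)-\dW(v\sharp\Psi,\Phi)|\le C\eps L$.
\end{enumerate}
\end{proposition}

These bounds cannot be obtained by passing through $\dW(v\sharp\Psi_n,v\sharp\Psi)$, which is of order $n^{-1/4}$ for $v=e_1$ in Example~\ref{ex}. We prove (a) by comparing gradients. The use of VC classes to compare subgradients of nonsmooth empirical risks appears in \cite{Rua24}, and convergence of subgradients of transport objectives is studied in \cite{Le26}.

From now on Assumption~\ref{ass} is in force. Every unit vector can be written as
\begin{equation}\label{eq:dec}
v=\alpha u+\beta w,\qquad u\in U,\ w\in W\text{ unit vectors},\quad \alpha,\beta\ge0,\quad\alpha^2+\beta^2=1 .
\end{equation}
Taking independent optimal couplings for $u^\top X$ and $w^\top X$ gives the classical inequality
\begin{equation}\label{eq:sub}
f(v)\le\alpha^2f(u)+\beta^2f(w),
\end{equation}
see \cite{JS05}. It is also the basis of \cite{MMG23}. We show that a version of it holds for the sample, with a relative error of order $r^2$ rather than $r$.

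\begin{theorem}[Empirical non-Gaussianity is almost subadditive]\label{thm:sub}
Let $r\le c$ and $\rho=g/(8\kappa_1)$. There is $\eta=Cr^2\rho\le1$ such that, with high probability, for all $u,w,\alpha,\beta$ as in \eqref{eq:dec},
\begin{equation}\label{eq:key}
(1-\rho)f_n(u)\ge\tau
\qquad\text{and}\qquad
f_n(\alpha u+\beta w)\le(1+\eta)\alpha^2f_n(u)+(1-\rho)\beta^2\tau .
\end{equation}
\end{theorem}

Our recovery guarantees are deterministic consequences of \eqref{eq:key} and a bound on the sample covariance matrix. The first concerns the sequential procedure.

\begin{theorem}[Recovered directions approach the signal space]\label{thm:seq}
There is an absolute constant $K$ such that, if $r\le c(g/K)^k$, then with high probability
\[
\norm{\Pi_W\hat v_j}\le C\,(K/g)^{j-1}\,r\qquad\text{for all }1\le j\le k .
\]
\end{theorem}

Suppose that $\sigma,k,\kappa_1,\kappa_2$ are fixed and $p/n$ is below a small constant, which is the regime of \cite{MMG23}. Taking $t=p$, Theorem~\ref{thm:seq} replaces $2/\mathrm{SNR}$ by $O(\sqrt{p/n})$. The condition $k+1<\mathrm{SNR}^2/4$ for estimating the dimension also disappears, as we show in Appendix~\ref{app:k}.

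\begin{corollary}[Choosing $k$]\label{cor:k}
Under the hypothesis of Theorem~\ref{thm:seq}, with high probability the first index $j$ with $f_n(\hat v_j)\le\tau$ is $j=k+1$.
\end{corollary}

The factor $(K/g)^{j-1}$ arises because each direction must be orthogonal to earlier, inexact ones. To avoid it, we treat all directions at once. Let
\begin{equation}\label{eq:ell}
\hat M\in\operatorname*{argmin}\big\{\det M:\ M\succeq\tau I_p,\ \ v^\top Mv\ge f_n(v)\text{ for all unit vectors }v\big\}.
\end{equation}
A minimiser exists, because the feasible set is closed and nonempty and $\det M\ge\tau^{p-1}\norm M$ on it. Let $\hat k$ be the largest dimension of a subspace on whose unit sphere $f_n>\tau$, and let $\hat U$ be spanned by $\hat k$ leading eigenvectors of $\hat M$. Geometrically, $\hat M$ describes a centred ellipsoid of maximal volume, in the spirit of John, inside the star body with radial function $\max(f_n,\tau)^{-1/2}$. Rounding ellipsoids of a different set, the convex hull of estimated signal vectors, were used in \cite{DJSS10}.

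\begin{theorem}[Recovery of a signal space of any dimension]\label{thm:ell}
If $r\le c$, then with high probability $\hat k=k$ and
\[
\norm{\Pi_{\hat U}-\Pi_U}_F\le C\sqrt k\,r
=\frac{C}{\kappa_1-\kappa_2}\sqrt{\frac{k(p+t)}{n}}\,\min\Big\{\frac1{\kappa_1},L\Big\}.
\]
\end{theorem}

Neither constant depends on $k$. The directions $\hat v_j$ need no tuning, whereas Corollary~\ref{cor:k} and Theorem~\ref{thm:ell} use the threshold $\tau$, computed from any valid pair $\kappa_1,\kappa_2$. We end with a lower bound.

\begin{theorem}[No estimator has a better rate]\label{thm:low}
Let $\sigma\ge2$, $0\le\kappa_2<\kappa_1\le1/56$ and $1\le k\le p/2$. For every estimator $\widetilde U$ there is a law satisfying Assumption~\ref{ass}, with Gaussian $\Pi_WX$, under which with probability at least $1/7$
\[
\norm{\Pi_{\widetilde U}-\Pi_U}_F\ge c\min\bigg\{\sqrt k,\ \sqrt{\frac pn}\,\max\Big(\sqrt{\frac k{\kappa_1}},\frac1{\kappa_1}\Big)\bigg\}.
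\]
\end{theorem}

Thus for fixed $\sigma,\kappa_1,\kappa_2$ in this range and $n/p$ above a constant, the minimax rate is exactly $\sqrt{kp/n}$ for all $k\le p/2$. The estimator $\hat U$ attains it, and so does the sequential procedure when $k$ is fixed. If instead $k$ is bounded, $\kappa_2\le\kappa_1/2$ and $\kappa_1$ may tend to zero, then Theorems~\ref{thm:ell} and~\ref{thm:low} identify the rate $\kappa_1^{-1}\sqrt{p/n}$ up to the factor $L$.

\section{Conclusion}
Wasserstein projection pursuit is rate-optimal under a distributional gap alone. It requires neither smoothness nor comparable non-Gaussianity of the different signal directions.

Some questions remain. We do not know whether the exponential factor in Theorem~\ref{thm:seq} is needed, or whether $L$ can be removed. Our bounds need not match when $k\to\infty$ and $\kappa_1\to0$ together, or when $\kappa_2/\kappa_1\to1$. Finally, like \cite{MMG23}, we analyse global solutions of non-convex problems and make no claim about computing them efficiently.

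\section{Proofs}
\subsection{Proof of Proposition~\ref{prop:unif}}
We use two standard facts. First, for $\eps\le c$, the matrix $\Sigma_n=\frac1n\sum_iX_iX_i^\top$ satisfies
\begin{equation}\label{eq:cov}
\norm{\Sigma_n-I_p}\le C\eps\le1
\end{equation}
with high probability \cite[Theorem 4.6.1]{Ver18}. All our high-probability events include this one. On it, $\sqrt{f_n}$ and $\sqrt f$ are $2$-Lipschitz and at most $3$ on the unit sphere.

Second, let a class of sets have VC dimension at most $V$, and let each of its members have $\Psi$-measure at most $a\le1$. Then with probability at least $1-e^{-x}$, all its members satisfy
\begin{equation}\label{eq:vc}
|\Psi_n(A)-\Psi(A)|\le C(\sqrt{a\ell}+\ell),\qquad \ell=\frac{V\log(e/a)+x}{n}.
\end{equation}
This is Talagrand's inequality combined with the entropy bound for VC classes, see \cite[Theorem 2.7]{BM22}.

We also need to control large projections. Put $R=4\sigma\sqrt{\log(2/\eps^2)}$ and $o_v(x)=(|v^\top x|-R)_+$.

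\begin{lemma}\label{lem:tail}
With high probability, $\int(o_v^2+Ro_v)\,d\mu\le C\eps^2$ for all unit vectors $v$ and $\mu\in\{\Psi,\Psi_n\}$.
\end{lemma}
\begin{proof}
Let $q_v(x)=(|v^\top x|-R/4)_+^2$. This is convex in $v$, and $o_v^2+Ro_v\le4q_{v/2}\le4q_v$. For a unit vector $v$,
\[
\E e^{q_v(X)/\sigma^2}\le1+2e^{-R^2/(16\sigma^2)}=1+\eps^2 .
\]
This proves the claim for $\Psi$. Take a $\frac12$-net of the sphere with at most $5^p$ points. By Markov's inequality and a union bound, with probability at least $1-e^{-t}$ we have $\int q_v\,d\Psi_n\le3\sigma^2\eps^2$ on the net. By convexity the same holds on its convex hull, which contains the ball of radius $\frac12$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unif}(a)]
Let $h(v)$ be the maximum of $v^\top\E[XZ]$ over couplings of $X\sim\Psi$ and $Z\sim\Phi$. Define $h_n$ in the same way from $\Psi_n$. Both are convex and vanish at the origin, and
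\[
f_n(v)-f(v)=v^\top(\Sigma_n-I_p)v-2(h_n-h)(v).
\]
By \eqref{eq:cov}, it suffices to show that $h_n-h$ is $C\eps$-Lipschitz on $\R^p$ with high probability.

We may assume that $\Psi$ has a positive density. Otherwise replace $X_i$ by $\sqrt{1-s^2}X_i+sG_i$, with independent $G_i\sim N(0,I_p)$, which satisfies item 1 with $\sigma+2$ in place of $\sigma$. Along a sequence $s\to0$, the functions $h,h_n$ converge pointwise. With high probability the Lipschitz bound holds for infinitely many terms of the sequence, and it then holds in the limit.

\emph{Step 1: reduction to partial means.} For almost every $v$, both functions are differentiable and the numbers $v^\top X_i$ are distinct. It is enough to bound $\theta^\top(\nabla h_n-\nabla h)(v)$ for all such $v$ and all unit vectors $\theta$. Each gradient equals $\E[XZ]$ under the corresponding monotone coupling of $v^\top X$ and $Z$.

Order the sample as $X_{(1)},\dots,X_{(n)}$ by decreasing $v^\top X_i$, and set
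\[
m_n(a)=\int_0^a\theta^\top X_{(\lceil ns\rceil)}\,ds,\qquad m(a)=\E\big[\theta^\top X\,\mathbf 1\{v^\top X>q_a\}\big],\quad\text{where }\mathbb P(v^\top X>q_a)=a .
\]
Under the two couplings, $\E[\theta^\top X\mathbf 1\{Z>z\}]$ equals $m_n(a)$ and $m(a)$ with $a=1-\Phi(z)$. Now $Z_+=\int_0^\infty\mathbf 1\{Z>z\}\,dz$, and $|dz/da|=1/\varphi(z)\le2/a$ for $z\ge0$. The negative part of $Z$ is handled by replacing $v$ with $-v$. Hence it suffices to prove, uniformly in $v$ and $\theta$, that
\begin{equation}\label{eq:goal}
\int_0^{1/2}|m_n(a)-m(a)|\,\frac{da}a\le C\eps .
\end{equation}
By Cauchy--Schwarz and \eqref{eq:cov}, $|m_n(a)|+|m(a)|\le3\sqrt a$. So the range $a\le\eps^2$ contributes at most $6\eps$.

\emph{Step 2: half-spaces.} Intersections of two open half-spaces form a class of VC dimension at most $Cp$. As in \cite{BM22}, we apply \eqref{eq:vc} at each dyadic level $a=2^{-j}\ge\eps^2$, taking $x=t+j$. The resulting bound is at most $C\eps\sqrt a\log(e/a)$. Hence, with high probability, every such intersection satisfies
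\begin{equation}\label{eq:ratio}
|\Psi_n(A)-\Psi(A)|\le C\eps\max\{\Psi(A),\eps^2\}^{1/3}.
\end{equation}
We work on this event and that of Lemma~\ref{lem:tail}.

Fix $a\in(\eps^2,\frac12]$ and let $a'=\lceil na\rceil/n\le2a$. Let $H=\{x:v^\top x>q\}$ contain exactly $na'$ sample points, and let $b=\Psi(H)$. If $b>2a'$, then \eqref{eq:ratio} gives $b/2\le C\eps b^{1/3}$, so $b\le C\eps^{3/2}$. Thus $b\le Ca^{3/4}$ in every case. Applying \eqref{eq:ratio} again gives
\begin{equation}\label{eq:ba}
|b-a|\le C\eps a^{1/4}.
\end{equation}

\emph{Step 3: three terms.} Write
\[
m_n(a)-m(a)=\big[m_n(a)-m_n(a')\big]+\int_H\theta^\top x\,d(\Psi_n-\Psi)+\big[m(b)-m(a)\big].
\]
The first term is at most $|\theta^\top X_{(\lceil na\rceil)}|/n$ in absolute value. By Cauchy--Schwarz its contribution to \eqref{eq:goal} over $a>\eps^2$ is at most $2/(n\eps)\le2\eps$.

For the second term, $\theta^\top x$ differs from $\int_0^R(\mathbf 1\{\theta^\top x>y\}-\mathbf 1\{-\theta^\top x>y\})\,dy$ by at most $o_\theta(x)$. By Lemma~\ref{lem:tail} and \eqref{eq:ratio}, its absolute value is therefore at most
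\[
C\eps^2+C\eps\int_0^R\Big(\min\{b,2e^{-y^2/\sigma^2}\}^{1/3}+\eps^{2/3}\Big)dy
\le C\eps\big(b^{1/6}+R\eps^{2/3}\big)\le C\eps a^{1/8}.
\]
This contributes at most $C\eps$.

For the third term, write $m(a)=\int_0^a\omega(s)\,ds$ with $\omega(s)=\E[\theta^\top X\mid v^\top X=q_s]$. By Jensen's inequality, $\norm\omega_{L^5(0,1)}\le\norm{\theta^\top X}_{L^5}\le C$. The uncentred Hardy--Littlewood maximal function $\omega^*$ therefore also has $\norm{\omega^*}_{L^5}\le C$. Since $|m(b)-m(a)|\le|b-a|\,\omega^*(a)$, \eqref{eq:ba} and H\"older's inequality bound the contribution by
\[
C\eps\int_0^{1/2}a^{-3/4}\omega^*(a)\,da\le C\eps\Big(\int_0^1a^{-15/16}da\Big)^{4/5}\le C\eps .
\]
This proves \eqref{eq:goal}.
\end{proof}

Part (b), and the weak-signal case of Theorem~\ref{thm:sub}, rest on the following one-dimensional lemma. It is proved in Appendix~\ref{app:one}.

\begin{lemma}\label{lem:one}
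Let $0<\delta\le1/e$ and $R\ge\sqrt{\log(1/\delta)}$. Let $y_1,\dots,y_n\in[-R,R]$ be fixed, with empirical measure $\mu$, and let $\xi_1,\dots,\xi_n$ be i.i.d.\ with law $\nu$ on $[-R,R]$. For $\alpha,\beta\ge0$ with $\alpha^2+\beta^2=1$, let $\lambda_n$ be the empirical measure of $x_i=\alpha y_i+\beta\xi_i$, and put
\[
A^2=\alpha^2\dW(\mu,\Phi)^2+\beta^2\dW(\nu,\Phi)^2 .
\]
With probability at least $1-5e^{-n\delta}$,
\[
\dW(\lambda_n,\Phi)^2\le A^2+2\beta A|\E\xi_1|+C\big(\beta AR\sqrt\delta+R^2\delta\big),
\]
and, if $\beta=1$, also $\dW(\lambda_n,\Phi)^2\ge A^2-C(AR\sqrt\delta+R^2\delta)$.
\end{lemma}

To apply it we clip projections to $[-R,R]$, with $R$ as in Lemma~\ref{lem:tail}. If $|\bar y|\le2R$ and $o=|y-\bar y|$, then for every $z$,
\[
|(y-z)^2-(\bar y-z)^2|\le2o^2+6Ro+(|z|-R)_+^2 .
\]
Also $\E(|Z|-R)_+^2\le\eps^2$ for $Z\sim\Phi$. Integrating against optimal couplings gives the following on the event of Lemma~\ref{lem:tail}.
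\begin{quote}
$(*)$ For unit vectors $u,w$, clipping $u^\top X$ and $w^\top X$ changes the squared distance of $\alpha u^\top X+\beta w^\top X$ from $\Phi$ by at most $C\eps^2$, under both $\Psi$ and $\Psi_n$. A clipped projection has $\Psi$-mean at most $C\eps^2$ in absolute value.
\end{quote}
We take $\delta=C_1\eps^2L$ with $C_1$ a large constant. For $\eps\le c$ the hypotheses on $\delta$ and $R$ hold, and $R\sqrt\delta\le C\eps L$. Since $n\delta=C_1(p+t)L$, any $(3/\eps^2)^{p+2}$ applications of Lemma~\ref{lem:one} hold simultaneously with high probability.

\begin{proof}[Proof of Proposition~\ref{prop:unif}(b)]
For each $v$ in an $\eps^2$-net of the sphere, apply Lemma~\ref{lem:one} with $\beta=1$ to the clipped values of $v^\top X_i$. With $(*)$ this gives
\[
|f_n(v)-f(v)|\le C\big(\eps L\sqrt{f(v)}+\eps^2L^2\big).
\]
By \eqref{eq:cov}, moving $v$ by $\eps^2$ changes each side by at most $C\eps^2$, so the bound extends to the sphere. If $\sqrt{f(v)}\ge\eps L$, use $|\sqrt{f_n}-\sqrt f|\le|f_n-f|/\sqrt f$. Otherwise use $|\sqrt{f_n}-\sqrt f|\le|f_n-f|^{1/2}$.
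\end{proof}

\subsection{Proof of Theorem~\ref{thm:sub}}
\begin{proof}
Put $\zeta=rg=\eps\min\{1/\kappa_1,L\}$ and $\Delta=\kappa_1^2-\kappa_2^2\ge g\kappa_1$. For $v$ as in \eqref{eq:dec}, let $A^2=\alpha^2f_n(u)+\beta^2\kappa_2^2$. We first show that, with high probability, uniformly in $u,w,\alpha,\beta$,
\begin{equation}\label{eq:mid}
f_n(u)\ge\kappa_1^2-C\zeta\kappa_1,\qquad f_n(v)\le A^2+C\zeta\beta(A+\kappa_1)+C\zeta^2 .
\end{equation}

Suppose that $\zeta=\eps/\kappa_1$. The first bound follows from Proposition~\ref{prop:unif}(a). Since $\norm{v-u}\le\sqrt2\beta$, that proposition and \eqref{eq:sub} also give
\[
f_n(v)\le f(v)+(f_n-f)(u)+C\eps\beta\le A^2+\beta^2(f_n-f)(u)+C\eps\beta\le A^2+C\eps\beta .
\]

Suppose that $\zeta=\eps L$. The first bound follows from Proposition~\ref{prop:unif}(b). For the second, let $u$, $w$ and $(\alpha,\beta)$ range over $\eps^2$-nets, giving at most $(3/\eps^2)^{p+2}$ choices. Condition on $\Pi_UX_1,\dots,\Pi_UX_n$. By item 3 of Assumption~\ref{ass}, Lemma~\ref{lem:one} applies with $y_i$ and $\xi_i$ the clipped values of $u^\top X_i$ and $w^\top X_i$. Together with $(*)$ it gives $f_n(v)\le A^2+C\zeta\beta A+C\zeta^2$ on the nets. By \eqref{eq:cov}, passing to all $u,w,\alpha,\beta$ costs at most $C\eps^2$. This proves \eqref{eq:mid}.

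Now $\zeta\kappa_1\le r\Delta$, so for $r\le c$ we get $f_n(u)\ge\kappa_1^2-\Delta/4=\tau+\Delta/4$. As $\rho\kappa_1^2\le\Delta/8$, the first part of \eqref{eq:key} follows.

For the second part, let $D^2=\alpha^2f_n(u)+\beta^2\tau=A^2+\beta^2\Delta/2$. Then $2D^2\ge2\tau\ge\kappa_1^2\ge\Delta$. By \eqref{eq:mid} and the AM--GM inequality,
\[
f_n(v)\le D^2-\frac{\beta^2\Delta}2+C\zeta\beta D+C\zeta^2\le\Big(1+\frac{C\zeta^2}\Delta\Big)D^2-\frac{\beta^2\Delta}4 .
\]
Since $\zeta^2/\Delta\le8r^2\rho$, the factor in parentheses is at most $1+\eta$ with $\eta=Cr^2\rho$. For $r\le c$ we have $\eta\le\rho$. Hence $(\eta+\rho)\tau\le\Delta/4$, that is, $(1+\eta)\tau-\Delta/4\le(1-\rho)\tau$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:seq}}
\begin{proof}
Assume \eqref{eq:key} and \eqref{eq:cov}. Let $K=1000$ and $r_0=\sqrt{\eta/\rho}=Cr$. For $c$ small, the hypothesis gives $r_0\le(g/K)^k$. Put $S_j=\sum_{i\le j}\norm{\Pi_W\hat v_i}$ and $S_0=0$. We prove by induction that
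\begin{equation}\label{eq:ind}
S_j\le r_0(K/g)^{j-1}\le g/K\qquad(1\le j\le k).
\end{equation}

Write $\hat v_j=\alpha u+\beta w$ and $S=S_{j-1}$. Let $P$ and $Q$ be the matrices with columns $\Pi_U\hat v_i$ and $\Pi_W\hat v_i$, $i<j$. Then $\norm Q\le S\le\frac12$ and $P^\top P=I-Q^\top Q\succeq\frac34I$. Orthogonality of $\hat v_j$ to the earlier directions gives $P^\top(\alpha u)=-Q^\top(\beta w)$. Hence
\begin{equation}\label{eq:proj}
\norm{\Pi_{\operatorname{range}P}(\alpha u)}\le\tfrac32S\beta .
\end{equation}
The rest of $\alpha u$ lies in $U\cap(\operatorname{range}P)^\perp$, which is nontrivial because $j\le k$. Write it as a nonnegative multiple of a unit vector $u'$ in this space. By \eqref{eq:proj}, $\alpha\norm{u-u'}\le3S\beta$.

The vector $u'$ is orthogonal to $\hat v_1,\dots,\hat v_{j-1}$, so $d:=\sqrt{f_n(u')}$ satisfies $d^2\le f_n(\hat v_j)$. As $\sqrt{f_n}$ is $2$-Lipschitz, $\alpha\sqrt{f_n(u)}\le\alpha d+6S\beta$. By \eqref{eq:key} we have $\tau\le(1-\rho)d^2$ and
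\[
d^2\le(1+\eta)(\alpha d+6S\beta)^2+\beta^2\tau\le(1+\eta-\rho\beta^2)d^2+24S\beta d+72S^2\beta^2 .
\]
Here $d\ge\sqrt\tau\ge\kappa_1/2$, so $S\beta/d\le\frac12$. Dividing by $d^2$ gives $\rho\beta^2\le\eta+120S\beta/\kappa_1$. Thus $\beta^2\le r_0^2+960S\beta/g$, and so $\beta\le r_0+960S/g$. We conclude that
\[
S_j\le r_0+(1+960/g)S_{j-1},
\]
which yields \eqref{eq:ind} because $g\le\sqrt2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ell}}
\begin{proof}
Assume \eqref{eq:key}. Then $f_n>\tau$ on the unit sphere of $U$ and $f_n<\tau$ on that of $W$. Every subspace of dimension greater than $k$ contains a unit vector of $W$, so $\hat k=k$.

Write matrices in blocks according to $\R^p=U\oplus W$. The matrix $M'=(1+\eta)\hat M_{UU}\oplus\tau I_W$ is feasible in \eqref{eq:ell}. Indeed $M'\succeq\tau I_p$, and for $v$ as in \eqref{eq:dec},
\[
v^\top M'v\ge(1+\eta)\alpha^2f_n(u)+\beta^2\tau\ge f_n(v).
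\]
Therefore $\det\hat M\le(1+\eta)^k\tau^{p-k}\det\hat M_{UU}$.

Let $P=I_p-\tau\hat M^{-1}$, so that $0\preceq P\prec I_p$. The Schur complement identity $\det\big((\hat M^{-1})_{WW}\big)=\det\hat M_{UU}/\det\hat M$ gives
\[
e^{-\tr P_{WW}}\ge\det(I_W-P_{WW})=\tau^{p-k}\,\frac{\det\hat M_{UU}}{\det\hat M}\ge(1+\eta)^{-k}.
\]
Thus $\tr(\Pi_WP)\le k\eta$.

On the other hand, $u^\top\hat Mu\ge\tau/(1-\rho)$ for all unit vectors $u\in U$. By the Courant--Fischer theorem, the $k$ leading eigenvalues of $\hat M$ are at least $\tau/(1-\rho)$. Hence $P\succeq\rho\,\Pi_{\hat U}$, and
\[
\norm{\Pi_{\hat U}-\Pi_U}_F^2=2\tr(\Pi_W\Pi_{\hat U})\le\frac{2k\eta}\rho\le Ckr^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}
We apply Fano's method to a local packing of subspaces, as is standard for PCA \cite{VL13}. For a single non-Gaussian direction, a bound by Fano's method appears in \cite{DH22}.

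\begin{proof}
Let $b=\sqrt{14\kappa_1}\le\frac12$. For each $k$-dimensional subspace $U$ put
\[
\Psi_U=\tfrac12N(0,I_p+b\Pi_U)+\tfrac12N(0,I_p-b\Pi_U).
\]
This law is centred and isotropic, and item 1 holds with $\sigma=2$. The part $\Pi_WX$ is standard Gaussian and independent of $\Pi_UX$. For a unit vector $u\in U$, testing against the $1$-Lipschitz function $\cos$ gives
\[
\dW(u\sharp\Psi_U,\Phi)\ge e^{-1/2}\big(\cosh(b/2)-1\big)\ge b^2/14=\kappa_1 .
\]
So Assumption~\ref{ass} holds.

\emph{Step 1: divergences.} We claim that
\begin{equation}\label{eq:KL}
\KL(\Psi_U\,\|\,\Psi_V)\le C\kappa_1\min\{1,k\kappa_1\}\,\norm{\Pi_U-\Pi_V}_F^2 .
\end{equation}
The divergence between $N(0,I_p\pm b\Pi_U)$ and $N(0,I_p\pm b\Pi_V)$, with equal signs, is $\frac{b^2}{4(1\pm b)}\norm{\Pi_U-\Pi_V}_F^2$. By joint convexity, \eqref{eq:KL} follows when $kb^2>1$.

Let $kb^2\le1$. Let $\ell_U^\pm$ be the densities of the two components with respect to $N(0,I_p)$, and $\ell_U=(\ell_U^++\ell_U^-)/2$. Then
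\[
2\ell_V\ge(\ell_V^+)^{\frac{1+b}2}(\ell_V^-)^{\frac{1-b}2}=\big[(1+b)^{1+b}(1-b)^{1-b}\big]^{-k/4}\ge e^{-kb^2/2}\ge e^{-1/2}.
\]
Bounding $\KL$ by $\chi^2$ gives $\KL(\Psi_U\|\Psi_V)\le C\norm{\ell_U-\ell_V}^2$, the norm being that of $L^2(N(0,I_p))$. Let $\lambda_1,\dots,\lambda_k$ be the squared cosines of the principal angles between $U$ and $V$. For signs $s,s'$, a Gaussian integral gives $\langle\ell_U^s,\ell_V^{s'}\rangle=\det(I_p-ss'b^2\Pi_U\Pi_V)^{-1/2}$. Hence
\[
\langle\ell_U,\ell_V\rangle=\Lambda(\lambda):=\tfrac12\prod_j(1-b^2\lambda_j)^{-1/2}+\tfrac12\prod_j(1+b^2\lambda_j)^{-1/2}.
\]
On $[0,1]^k$, each partial derivative of $\Lambda$ is $b^2/4$ times a difference of two numbers of the form $1+O(kb^2)$. Therefore
\[
\norm{\ell_U-\ell_V}^2=2\big(\Lambda(1,\dots,1)-\Lambda(\lambda)\big)\le Ckb^4\sum_j(1-\lambda_j).
\]
Since $2\sum_j(1-\lambda_j)=\norm{\Pi_U-\Pi_V}_F^2$, this proves \eqref{eq:KL}.

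\emph{Step 2: packing.} Let $m=k(p-k)\ge kp/2$. At least three quarters of the sign matrices $E\in\{\pm1\}^{(p-k)\times k}$ have $\norm E\le C_0\sqrt p$, for an absolute constant $C_0$ \cite[Theorem 4.4.5]{Ver18}. A Hamming ball of radius $m/4$ contains a fraction at most $e^{-m/8}$ of all sign matrices. Greedy selection, starting from a pair $\pm E$, thus gives $N\ge\max\{2,\frac34e^{m/8}\}$ matrices $E_i$ of norm at most $C_0\sqrt p$ at mutual Hamming distance at least $m/4$. In particular $\log N\ge ckp$.

For $0<a\le1$, let $U_i\subset\R^k\times\R^{p-k}$ be the graph of $B_i=aE_i/(C_0\sqrt p)$. We have $\norm{B_i}\le1$ and
\[
\norm{\Pi_{U_i}-\Pi_{U_j}}_F=\sqrt2\,\big\|(I+B_jB_j^\top)^{-1/2}(B_i-B_j)(I+B_i^\top B_i)^{-1/2}\big\|_F .
\]
For $i\ne j$ this lies between $ca\sqrt k$ and $Ca\sqrt k$.

\emph{Step 3: testing.} Choose $a^2=c\min\{1,\ p/(n\kappa_1\min\{1,k\kappa_1\})\}$ with $c$ small. By \eqref{eq:KL}, all divergences between the laws $\Psi_{U_i}^{\otimes n}$ are at most $\frac12\log N$. Birg\'e's form of Fano's inequality \cite[Corollary 2.18]{Mas07} states that, for $N\ge2$ hypotheses, the smallest success probability of a test is at most $\max\{\frac{2e}{2e+1},\ \max\KL/\log N\}$. This is less than $6/7$ here. Apply it to the test which selects the $U_i$ nearest to $\widetilde U$. Under some $\Psi_{U_i}$, the error of $\widetilde U$ is then at least $ca\sqrt k$ with probability at least $1/7$.
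\end{proof}

\appendix
\section{Proof of Corollary~\ref{cor:k}}\label{app:k}
\begin{proof}
We keep the event and notation of the proof of Theorem~\ref{thm:seq}. For $j\le k$ we saw that $f_n(\hat v_j)\ge f_n(u')>\tau$.

For $j=k+1$, the derivation of \eqref{eq:proj} still applies, and now $\operatorname{range}P=U$. So $\hat v_{k+1}=\alpha u+\beta w$ with $\alpha\le\frac32S_k\le g/500$. Since $f_n(u)\le9$ and $\rho\tau\ge g^2/16$, \eqref{eq:key} gives $f_n(\hat v_{k+1})\le18\alpha^2+(1-\rho)\tau<\tau$.
\end{proof}

\section{Proof of Lemma~\ref{lem:one}}\label{app:one}
We need a form of Bernstein's inequality. Here $\delta$ and $R$ are as in Lemma~\ref{lem:one}, so that $R\ge1$ and $e^{-R^2}\le\delta$.

\begin{lemma}\label{lem:bern}
Let $V_1,\dots,V_n$ be independent and centred, with $\frac1n\sum_i\E V_i^2\le s^2$ and $\frac1n\sum_i\E e^{|V_i|}\le e^{R^2}$. Then $\frac1n\sum_iV_i\le C(s\sqrt\delta+R^2\delta)$ with probability at least $1-e^{-n\delta}$.
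\end{lemma}
\begin{proof}
For $0<\theta\le1/(4R^2)$ we have $\log\E e^{\theta V_i}\le\theta^2\E[V_i^2e^{\theta|V_i|}]$. If $|V_i|\le4R^2$, the integrand is at most $eV_i^2$. Otherwise it is at most $Ce^{|V_i|/2}\le Ce^{|V_i|-2R^2}$. Thus $\frac1n\sum_i\log\E e^{\theta V_i}\le C\theta^2(s^2+\delta)$. By Markov's inequality, $\frac1n\sum_iV_i\le\delta/\theta+C\theta(s^2+\delta)$ with the stated probability. Take $\theta=\min\{\sqrt\delta/s,\,1/(4R^2)\}$.
\end{proof}

We linearise the transport cost by a Kantorovich potential, as is done for central limit theorems \cite{dBL19}. We then move the linear term to the Gaussian side, where the Poincar\'e inequality supplies the factor $\beta$.

\begin{proof}[Proof of Lemma~\ref{lem:one}]
Let $\lambda=\E\lambda_n$, which is supported in $[-2R,2R]$. Let $F$ and $F_n$ be the distribution functions of $\lambda$ and $\lambda_n$, and let $Z\sim\Phi$. Define
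\[
Q=F^{-1}\circ\Phi,\qquad\psi(z)=\int_0^zQ,\qquad\chi(z)=2\psi(z)-z^2 .
\]
Then $\E\chi'(Z)^2=4\dW(\lambda,\Phi)^2$. The convex conjugate $\psi^*$ satisfies
\begin{equation}\label{eq:fen}
x^2-2\psi^*(x)\le(x-z)^2+\chi(z),\qquad\text{with equality if }x=Q(z).
\end{equation}
In particular $\psi^*$ is $\lambda$-integrable, and hence almost surely finite at every $x_i$. Its derivative is $\Phi^{-1}\circ F$ almost everywhere on $\{0<F<1\}$.

\emph{Step 1: linearisation.} Let $I=\varphi\circ\Phi^{-1}$, with $I(0)=I(1)=0$. Then $I'=-\Phi^{-1}$ and $|I''(a)|=1/I(a)\le2/(a(1-a))$. Let $\kl(b,a)$ be the relative entropy between Bernoulli laws with means $b$ and $a$. Its second derivative in $b$ is $1/(b(1-b))$, so
\begin{equation}\label{eq:taylor}
I(b)\ge I(a)-\Phi^{-1}(a)(b-a)-2\kl(b,a)\qquad(0<a<1,\ 0\le b\le1).
\end{equation}
Integration by parts gives $\int_0^1F_n^{-1}\Phi^{-1}=\int I(F_n(x))\,dx$. In the same way,
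\[
\int I(F(x))\,dx=\E[ZQ(Z)]=\int\psi^*d\lambda+\E\psi(Z).
\]
Almost surely $F_n=F$ outside $\{0<F<1\}$. Splitting at a median of $\lambda$ and using Fubini's theorem,
\[
-\int_{\{0<F<1\}}\Phi^{-1}(F)\,(F_n-F)\,dx=\int\psi^*\,d(\lambda_n-\lambda).
\]
We integrate \eqref{eq:taylor} with $a=F(x)$ and $b=F_n(x)$, and substitute into $\dW(\lambda_n,\Phi)^2=\frac1n\sum_ix_i^2+1-2\int_0^1F_n^{-1}\Phi^{-1}$. This gives
\begin{equation}\label{eq:lin}
\dW(\lambda_n,\Phi)^2\le\frac1n\sum_i\big(x_i^2-2\psi^*(x_i)\big)-\E\chi(Z)+4\int_{-2R}^{2R}\kl(F_n(x),F(x))\,dx .
\end{equation}

Each $nF_n(x)$ is a sum of independent Bernoulli variables and has mean $nF(x)$. By \cite[Theorem 1]{Hoe63}, $\mathbb P(n\kl(F_n(x),F(x))\ge y)\le2e^{-y}$, and so $\E\exp(\frac n2\kl(F_n(x),F(x)))\le3$. By Jensen's inequality in $x$ and Markov's inequality, the last integral in \eqref{eq:lin} is at most $8R\delta$ with probability at least $1-3e^{-n\delta}$.

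\emph{Step 2: the linear term.} Couple $Z$ with a uniform index $J\in\{1,\dots,n\}$ so that $(y_J,Z)$ is an optimal coupling of $\mu$ and $\Phi$. Independently, let $(\xi,G)$ and $(\xi_i,G_i)$, $i\le n$, be i.i.d.\ monotone couplings of $\nu$ and $\Phi$. Put
\[
\Gamma=\Gamma(J,Z,\xi,G)=\big(\alpha(y_J-Z)+\beta(\xi-G)\big)^2+\chi(\alpha Z+\beta G).
\]
Let $Y_i$ be the integral of $\Gamma(i,z,\xi_i,G_i)$ against the conditional law of $Z$ given $J=i$. The $Y_i$ are independent, and \eqref{eq:fen} gives $x_i^2-2\psi^*(x_i)\le Y_i$. As $\alpha Z+\beta G\sim\Phi$,
\[
B^2:=\frac1n\sum_i\E Y_i-\E\chi(Z)=A^2+2\alpha\beta\,\E[y_J-Z]\,\E\xi\le A^2+2\beta A|\E\xi| .
\]
Moreover, $B^2$ is the cost of a coupling of $\lambda$ and $\Phi$, so $\dW(\lambda,\Phi)^2\le B^2\le2A^2$.

By Jensen's inequality and the Gaussian Poincar\'e inequality in $G$,
\begin{align*}
\frac1n\sum_i\Var Y_i&\le\E\Var(\Gamma\mid J,Z)\\
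&\le12\alpha^2\beta^2\,\E(y_J-Z)^2\,\E(\xi-G)^2+3\beta^4\,\E(\xi-G)^4+3\beta^2\,\E\chi'(Z)^2 .
\end{align*}
We have $\E(\xi-G)^2\le4R^2$. Splitting at $|G|=2R$ gives $\E(\xi-G)^4\le9R^2\,\E(\xi-G)^2+C\delta$. The average variance is therefore at most $C(\beta^2A^2R^2+\delta)$.

Finally, $|Q|\le2R$ implies $|\Gamma|\le C(R^2+Z^2+G^2)$. For a large absolute constant $C_2$, Jensen's inequality then gives
\[
\frac1n\sum_i\E e^{|Y_i-\E Y_i|/C_2}\le\E e^{2|\Gamma|/C_2}\le e^{R^2}.
\]
Apply Lemma~\ref{lem:bern} to $\pm(Y_i-\E Y_i)/C_2$. With probability at least $1-2e^{-n\delta}$,
\begin{equation}\label{eq:Y}
\Big|\frac1n\sum_iY_i-\E\chi(Z)-B^2\Big|\le C\big(\beta AR\sqrt\delta+R^2\delta\big).
\end{equation}
Together with Step 1, this proves the upper bound.

\emph{Step 3: the lower bound.} If $\beta=1$, then $\lambda=\nu$, $x_i=Q(G_i)$ and $B=A$. The equality case of \eqref{eq:fen} gives $Y_i=x_i^2-2\psi^*(x_i)$. Integrating \eqref{eq:fen} against an optimal coupling of $\lambda_n$ and $\Phi$ yields $\dW(\lambda_n,\Phi)^2\ge\frac1n\sum_iY_i-\E\chi(Z)$. The claim follows from \eqref{eq:Y}.
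\end{proof}

\end{document}
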